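# What a clipped adversary guarantees under label shift

Claude

*Autonomous unpublished manuscript*

## Abstract

AdvShift (Zhang et al., 2021) trains a classifier on cross-entropy while an adversary reweights the labels within a KL ball. In its implementation, the adversary sees losses clipped at a threshold $c$, and the classifier is judged by its robust zero-one error. How close to the best robust error does this come?

We answer the question exactly at population equilibrium, with balanced training labels and a learner that attains the reweighted posterior, in the worst case over distributions and the number of labels. For per-example clipping and every positive radius, the approximation ratio is $(1+c)/\min\{c,\log 2\}$. The same factor can be lost against ordinary training. Predicting with sparsemax in place of argmax improves the ratio to $(1+c)/\min\{c,\log 4\}$, and no fixed decoder does better.

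We then determine how far the approach can be improved. No deterministic, label-symmetric adversary that sees only per-class loss distributions beats the ratio $2$ with argmax, or $3/2$ with any fixed decoder. Clipping the odds instead of the loss attains both constants. For the worst-class objective, we also find the exact guarantee at every error level.

## 1 Introduction

A classifier is often deployed where the label frequencies differ from those seen in training. Zhang et al. (2021) guard against this by optimising the worst case over a KL ball of label distributions. Their algorithm, AdvShift, alternates gradient steps on a weighted loss with mirror ascent on the weights. They prove that it reaches an approximately stationary point of the robust loss, and they report improved robust error on ImageNet.

Two things separate the theorem from the experiments. First, the experiments measure zero-one error, which is not the training loss. Second, the implemented adversary receives losses clipped at $2$. Clipping biases its gradient, so the two players no longer share an objective. The threshold also matters in practice: their Figure 5 shows worse validation performance when it is either too small or too large.

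We therefore set optimisation and sampling aside and ask: *what robust error can a loss-driven adversary guarantee, even with unlimited data and an unrestricted model?*

**Summary of contributions.** In the population setting of §2, and in the worst case over the number of labels:

1. We give the exact approximation ratio for every continuous monotone feedback function satisfying Assumption 1, at every radius. For worst-class error we give the exact guarantee at each error level (Theorem 1).
2. We evaluate these formulas for clipped cross-entropy (Theorem 2). We also construct examples where robust training loses the whole factor against ordinary training (Proposition 3).
3. We prove a lower bound for all deterministic, label-symmetric reweighting rules that see only losses. A small change to the feedback matches it (Theorem 4).

| Feedback per example, for loss $\ell$ | Argmax | Best decoder |
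|---|---|---|
| $\min\{c,\ell\}$ | $\frac{1+c}{\min\{c,\log2\}}$ | $\frac{1+c}{\min\{c,\log4\}}$ |
| $\min\{2,\ell\}$ | $4.33$ | $2.16$ |
| $\min\{c,\ell\}$ with the best $c$ | $2.44$, at $c=\log2$ | $1.72$, at $c=\log4$ |
| Best possible | $2$, by $\min\{1,e^\ell-1\}$ | $3/2$, by $\min\{2,e^\ell-1\}$ |

*Table 1: Worst-case approximation ratios at equilibrium. Each entry is tight at every radius $r>0$. Logarithms are natural.*

## 2 Background and problem formulation

An *instance* consists of $L$ class-conditional distributions $P_y$ with densities $f_y$. We write $\mathbb E_y$ for expectation under $P_y$. The training label distribution $u$ is uniform. For $r\in(0,\infty]$ and $v\in\mathbb R^L$, let

$$
\mathcal P_r=\{\pi\in\Delta^L:\mathrm{KL}(\pi,u)\le r\},\qquad R_r(v)=\max_{\pi\in\mathcal P_r}\langle\pi,v\rangle .
$$

Here $\mathrm{KL}(\pi,u)=\sum_y\pi_y\log(L\pi_y)$, the direction used in the AdvShift update. The functional $R_r$ is monotone and positively homogeneous, and it commutes with adding constants.

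A possibly randomised classifier $h$ maps inputs to $\Delta^L$. It has per-class errors $e_y(h)=\mathbb E_y[1-h_y(x)]$ and *robust error* $R_r(e(h))$. The case $r=\infty$ is worst-class error. We put $\mathrm{OPT}_r=\inf_hR_r(e(h))$. Our lower bounds use deterministic comparators, so they also hold if the infimum is restricted to those.

The training procedure has three components.

**(1) The learner.** Given $\pi$, it minimises the $\pi$-weighted cross-entropy over all scorers $q$ with values in $\Delta^L$. The minimiser is the posterior

$$
q^\pi_y(x)=\frac{\pi_yf_y(x)}{\sum_j\pi_jf_j(x)},
$$

wherever the denominator is positive.

**(2) The adversary.** It receives $\Phi_y(q)=\mathbb E_y[\phi(q_y(x))]$ for a *feedback function* $\phi$. Clipping each example's loss corresponds to $\phi_c(t)=\min\{c,-\log t\}$. We treat clipping of minibatch averages in §3.4.

**(3) The decoder.** The final classifier is $d\circ q$, where $d:\Delta^L\to\Delta^L$ is fixed in advance for each $L$. It is *deterministic* if its values are vertices. The usual choice is argmax, with ties going to the smallest index. The *sparsemax* decoder at temperature $T$ (Martins & Astudillo, 2016) is $d_y(q)=(T^{-1}\log q_y+\theta)_+$, with $\theta$ chosen to make the sum one.

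**Assumption 1.** The function $\phi:[0,1]\to[0,\infty)$ is continuous and nonincreasing, with $\phi(1)=0$ and $\phi(1/2)>0$.

**Definition 1.** A pair $(\pi,q)$ is an *equilibrium* if $q$ minimises the $\pi$-weighted cross-entropy and $\pi$ maximises $\langle\pi,\Phi(q)\rangle$ over $\mathcal P_r$. The *approximation ratio* of $(\phi,d)$ at radius $r$ is the least $\rho$ such that

$$
R_r(e(d\circ q))\le\rho\cdot\mathrm{OPT}_r
$$

for all $L$, all instances and all equilibria.

## 3 Exact guarantees for loss-driven adversaries

### 3.1 A formula for general feedback

For a probability vector $p$ of any finite length, let $H(p)=\sum_ip_i\phi(p_i)$. Define

$$
\begin{aligned}
F(\varepsilon)&=\sup\big\{\mathbb E\,H(p):\ \mathbb E[1-\max\nolimits_ip_i]\le\varepsilon\big\},\\
U_{\rm det}(v)&=\min\{1,\ v/\phi(1/2)\},\\
U_{\rm rand}(v)&=\sup\Big\{\mathbb E\big[1-\tfrac1k\big]:\ \mathbb E\big[\tfrac1k\textstyle\sum_{i=1}^k\phi(a_i)\big]\le v\Big\}.
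\end{aligned}
$$

The suprema range over finitely supported laws of probability vectors $p$ and $a$ with positive entries, and $k\ge1$ is the length of $a$. All three functions are concave and nondecreasing.

The function $F$ bounds the feedback in terms of the optimal error. The functions $U$ bound the error of a single class in terms of its feedback. The slopes of $F$ and $U_{\rm rand}$ at zero are $A$ and $1/K$, where

$$
A=\sup_{p:\ \max_i p_i<1}\frac{H(p)}{1-\max_ip_i},\qquad K=\inf_{k\ge2}\ \inf_{a\in\Delta^k}\frac{\sum_i\phi(a_i)}{k-1}.
$$

To see this, mix any vector with the length-one vector $(1)$. Note that $K\ge\phi(1/2)$, since at most one entry of $a$ exceeds $1/2$.

**Theorem 1.** *Let $\phi$ satisfy Assumption 1, and let $\varepsilon\in(0,1)$.*

*(a) For every $r\in(0,\infty]$, at any equilibrium of an instance with $\mathrm{OPT}_r\le\varepsilon$, argmax has robust error at most $U_{\rm det}(F(\varepsilon))$. Some decoder depending only on $\phi$ and $\varepsilon$ has robust error at most $U_{\rm rand}(F(\varepsilon))$.*

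*(b) For $r=\infty$, these bounds are exact in the worst case over $L$. No deterministic decoder improves the first, and no decoder improves the second.*

*(c) For every $r\in(0,\infty]$, the least approximation ratio of a deterministic decoder is $A/\phi(1/2)$, attained by argmax. The least ratio of any decoder is $A/K$. For finite $r$, the lower bounds hold on instances with a unique equilibrium.*

The ratio does not depend on the radius. With enough labels, even a small KL ball acts like a multiple of the worst-class objective on a few hard classes.

### 3.2 Clipped cross-entropy

**Theorem 2.** *For $\phi=\phi_c$ with $c>0$,*

$$
F(\varepsilon)=c\varepsilon+(1-\varepsilon)\min\{c,-\log(1-\varepsilon)\},
$$

*and $U_{\rm rand}$ is the least concave nondecreasing majorant of the points $(c,1)$ and $(\log j,\,1-1/j)$, $j\ge1$. A sparsemax decoder attains the bound $U_{\rm rand}(F(\varepsilon))$.*

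*At every radius, the approximation ratios of argmax and of the best decoder are respectively*

$$
\frac{1+c}{\min\{c,\log2\}}\qquad\text{and}\qquad\frac{1+c}{\min\{c,\log4\}}.
$$

*Sparsemax at temperature $\min\{c,\log4\}$ attains the second.*

Both ratios diverge as $c\to0$ and as $c\to\infty$. With a low threshold, slightly uncertain correct predictions look like errors. With a high threshold, a few confident errors outweigh many narrow ones. At $c=2$, changing the decoder halves the ratio without retraining.

Robust training can itself be the cause of the lost factor. Let $h_{\rm ERM}$ be the argmax of $q^u$, which is the population limit of ordinary training.

**Proposition 3.** *For every $c>0$, $r\in(0,\infty]$ and $\rho<(1+c)/\min\{c,\log2\}$, some instance has an equilibrium for $\phi_c$ at which argmax has robust error greater than $\rho\,R_r(e(h_{\rm ERM}))$. For $r=\infty$, three labels suffice.*

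### 3.3 The limit of loss-based reweighting

One might try to do better with quantiles of the loss, adaptive thresholds, or momentum. The next definition covers such changes.

**Definition 2.** A *symmetric loss-based rule* starts from $\pi_1=u$. In round $t$ it observes, for each $y$, the full law of $-\log q^{\pi_t}_y(x)$ under $P_y$. It then chooses positive weights $\pi_{t+1}$ as a deterministic function of the history that is equivariant under permutations of the labels.

AdvShift is such a rule when its learner is exact and its minibatch feedback is replaced by its expectation. This holds for any threshold, batch size, step size and stabilising constant.

Let $G$ be the piecewise-linear function on $[0,1)$ with knots

$$
G(1-1/k)=1-1/k^2,\qquad k=1,2,\dots
$$

In particular, $G(\varepsilon)=3\varepsilon/2$ for $\varepsilon\le1/2$.

**Theorem 4.** *Let $\varepsilon\in(0,1)$.*

*(a) For every decoder and every $\zeta>0$, there is an instance with $\mathrm{OPT}_\infty\le\varepsilon$ on which every iterate of every symmetric loss-based rule has worst-class error at least $G(\varepsilon)-\zeta$. For argmax, the bound is $\min\{1,2\varepsilon\}-\zeta$. The same scorer occurs at an equilibrium for every $\phi$ satisfying Assumption 1.*

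*(b) At every radius, if $\mathrm{OPT}_r\le\varepsilon$, equilibria for $\phi(t)=\min\{1,(1-t)/t\}$ have robust error at most $\min\{1,2\varepsilon\}$ under argmax. If also $1-\frac1k\le\varepsilon\le1-\frac1{k+1}$, equilibria for $\phi(t)=\min\{2k,(1-t)/t\}$ have robust error at most $G(\varepsilon)$ under any decoder with*

$$
d_y(q)\ge\frac{(2k+1-1/q_y)_+}{k(k+1)}.\tag{1}
$$

*Such a decoder exists.*

*(c) At every radius, no symmetric loss-based rule guarantees, for all $L$, a factor below $2$ with argmax or below $3/2$ with any decoder. The equilibria in (b), with $k=1$, attain these factors.*

Thus, once the optimal worst-class error reaches $1/2$, these rules guarantee nothing with argmax. With suitable feedback and randomised decoding, an optimal accuracy of $1/k$ guarantees accuracy $1/k^2$, and no more.

### 3.4 Convergence, inexact learners and minibatches

Although the clipped game is not zero-sum, its equilibria describe limits of training. The following iteration is the AdvShift update with its multiplier held fixed, an exact learner, and expected feedback.

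**Proposition 5.** *Let $\phi=\phi_c$, $\alpha>0$ and $0<\eta\le1/(1+\alpha)$. From any positive weights, the iteration*

$$
\pi_{t+1}\propto\pi_t^{1/(1+\alpha)}\exp\big(\eta\,\Phi(q^{\pi_t})\big)
$$

*converges geometrically to a unique limit $\pi$. The pair $(\pi,q^\pi)$ is an equilibrium at radius $\mathrm{KL}(\pi,u)$.*

The upper bounds extend to any trained model, with additive terms for each player's suboptimality.

**Proposition 6.** *Let $\phi=\phi_c$ and $\pi\in\mathcal P_r$. Suppose the $\pi$-weighted cross-entropy of $q$ exceeds that of $q^\pi$ by at most $\kappa$, and $R_r(\Phi(q))\le\langle\pi,\Phi(q)\rangle+g$. Then argmax has robust error at most*

$$
\frac{(1+c)\,\mathrm{OPT}_r+\kappa+\sqrt{\kappa/2}+g}{\min\{c,\log2\}}.
$$

*For sparsemax at temperature $\min\{c,\log4\}$, replace $\log2$ by $\log4$.*

Zhang et al. clip a label-wise minibatch loss. With $n$ independent examples per label, we model this by

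$$
\Psi_y(q)=\mathbb E_y\min\Big\{c,\ \frac1n\sum_{i=1}^n-\log q_y(x_i)\Big\}.
$$

**Proposition 7.** *Let $c\ge\log4$, and replace $\Phi$ by $\Psi$ in Definition 1. At every radius, the approximation ratio is $(1+nc)/\log2$ for argmax and $(1+nc)/\log4$ for the best decoder.*

For these thresholds, which include $c=2$, averaging before clipping weakens the guarantee linearly in $n$.

### 3.5 Discussion and comparison to existing results

The closest works are Wang et al. (2022) and Wei et al. (2023). They show that the optimal scorer for a robust proper loss is a reweighted posterior, and they bound the excess of that surrogate objective. Xu et al. (2020) give generalisation bounds for robust class-weighted margin losses. These results, like the stationarity theorem of Zhang et al., concern the surrogate. Ours compare the zero-one error with its own optimum, and come with matching examples.

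Giving the two players different losses is the proxy-Lagrangian idea of Cotter et al. (2019). Narasimhan & Menon (2021) update class weights using measured recalls. Such an adversary sees more than the loss, because correctness depends on the competing scores, so Theorem 4(a) does not apply to it. Our lower bound quantifies the cost of withholding that information.

## 4 Numerical values

Table 2 evaluates Theorems 2 and 4. No experiments are involved. At the two larger error levels, the threshold $2$ with a suitable sparsemax decoder is within one percentage point of the limit in Theorem 4.

| Optimal error | $0.10$ | $0.25$ | $0.50$ | $0.70$ |
|---|---|---|---|---|
| Clip at $2$, argmax | $0.425$ | $1$ | $1$ | $1$ |
| Clip at $\log2$, argmax | $0.237$ | $0.561$ | $1$ | $1$ |
| Best feedback, argmax | $0.200$ | $0.500$ | $1$ | $1$ |
| Clip at $2$, best decoder | $0.213$ | $0.509$ | $0.758$ | $0.912$ |
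| Best feedback, best decoder | $0.150$ | $0.375$ | $0.750$ | $0.908$ |

*Table 2: Guaranteed robust error at equilibrium. The guarantees hold at every radius and are exact for $r=\infty$.*

## 5 Discussion and future work

In the population setting, the worst-case factor for per-example clipping at $2$ is about $4.33$. Changing the feedback and the decoder reduces it to $3/2$, and symmetric loss-based reweighting can go no further.

The results have three limits. First, at a fixed finite radius our examples need a very large number of labels and have small robust error. The exact ratio for a given pair $(L,r)$ remains open. Second, Theorem 4(a) does not cover rules that perturb individual weights to learn which classes compete. Third, the dependence on $c$ has the same qualitative shape as the ablation of Zhang et al., but a worst-case theorem does not identify the best threshold for a particular dataset.

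## A Related problems

**Entropy and error.** The function $F$ is a version of Fano's inequality for the generalised entropy $H$. The constant $\log4$ and the knots $(\log j,1-1/j)$ occur in the classical converse bounds on average Bayes error (Hellman & Raviv, 1970; Feder & Merhav, 1994). Here the converse must hold for each class separately, which is why the decoder matters. The squaring of accuracy in Theorem 4 parallels the bound of Cover & Hart (1967).

**Randomised decoding.** Van der Hoeven (2020) uses randomised predictions to exploit the gap between a surrogate and zero-one loss in online learning. Minimax randomised prediction against an adversarial label also underlies the multiclass loss of Fathony et al. (2016).

**Example-level DRO.** Hu et al. (2018) study the mismatch between surrogate and zero-one objectives when the adversary reweights individual examples.

## B Two facts about the KL ball

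**Lemma 8.** *Let $0<r<\infty$.*

*(i) Any maximiser of $\langle\pi,v\rangle$ on $\mathcal P_r$ is either supported on the largest entries of $v$, or is the unique maximiser and has the Gibbs form $\pi^\lambda\propto e^{v/\lambda}$ with $\lambda>0$. Conversely, $\pi^\lambda$ is a maximiser at radius $\mathrm{KL}(\pi^\lambda,u)$.*

*(ii) Let $w_j$ be the largest mass that a member of $\mathcal P_r$ puts on $j$ labels. For fixed $j$ and $r$, $w_j\sim r/\log L$ as $L\to\infty$.*

*Proof.* (i) We have

$$
\langle\pi,v\rangle/\lambda=\mathrm{KL}(\pi,u)-\mathrm{KL}(\pi,\pi^\lambda)+\log\langle u,e^{v/\lambda}\rangle .
$$

Hence $\pi^\lambda$ is the unique maximiser at its own radius. If some member of $\mathcal P_r$ is supported on the largest entries of $v$, then so is every maximiser. Otherwise $\mathrm{KL}(\pi^\lambda,u)$ exceeds $r$ for small $\lambda$ and tends to zero as $\lambda\to\infty$, so it equals $r$ for some $\lambda$.

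(ii) Mixing $u$ with a point mass of weight $r/\log L$ gives divergence at most $r$, by convexity. Conversely, data processing gives $r\ge w_j\log(L/j)-h_2(w_j)$, where $h_2$ is binary entropy. This shows first that $w_j\to0$, and then that $w_j\log L\le r+o(1)$. ∎

## C A family of hard instances

The instances have one *special* label $s$ and $N$ *partners*. These $N+1$ labels are *active*, and all others are *idle*. Each label has a private input, which receives all its mass not assigned below.

Fix finitely many *target* probability vectors $a$ with masses $\gamma_a$, and finitely many *background* probability vectors $p$ with masses $\gamma'_p$. All vectors have positive entries, and $p_1$ is a largest entry of $p$. We require $\sum_a\gamma_a\le1$ and $\sum_p\gamma_p'<1$, and we take $N$ large.

**Target inputs.** For each $a$ of length $k$, create one input for every ordered $k$-tuple of distinct active labels containing $s$. Spread mass $\gamma_a$ of $P_s$ uniformly over these inputs. At each input, give the other labels of the tuple the masses that make all $k$ masses proportional to $a$.

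**Background inputs.** For each $p$, create one input for every ordered tuple of distinct partners of the same length as $p$. Give those partners masses proportional to $p$. Use one constant of proportionality, chosen so that each partner receives $\gamma'_p$ in total.

Whenever the active labels have equal positive weights, the posterior at these inputs is the corresponding $a$ or $p$, placed on the tuple. Call this scorer $q^\circ$, and let it give probability one to the owner of each private input. The law of the true label's score is then as follows, with all remaining mass at $1$.

- For $s$, there is mass $\gamma_a/k$ at each $a_i$.
- For each partner, there is mass $\gamma'_pp_i$ at each $p_i$, together with the measure $\nu/N$, where

$$
\nu=\sum_a\frac{\gamma_a}{k}\sum_i\sum_{j\ne i}\frac{a_j}{a_i}\,\delta_{a_j}.
$$

The total mass of $\nu$ is bounded independently of $N$, so the distributions are valid for large $N$.

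Consider the classifier that predicts $s$ on target inputs, the first label of the tuple on background inputs, and the owner on private inputs. It errs only on partners, each with probability

$$
e^*=\sum_p\gamma'_p(1-p_1)+O(1/N).\tag{2}
$$

Write $e_s=e_s(d\circ q^\circ)$, and put $w_j=1$ when $r=\infty$. Then

$$
\mathrm{OPT}_r\le w_{N+1}e^*,\qquad R_r(e(d\circ q^\circ))\ge w_1e_s .\tag{3}
$$

For fixed $N$, Lemma 8 gives $w_1/w_{N+1}\to1$ as $L\to\infty$.

**Lemma 9.** *Let $L\ge2N+1$. In each case below, the roles can be assigned to the labels so that the stated bound holds.*

*(i) For any decoder, $e_s\ge\sum_a\gamma_a(1-1/k)$.*

*(ii) For any deterministic decoder and the single target $a=(1/2,1/2)$, $e_s\ge\gamma_a$.*

*(iii) For argmax and uniform target vectors, $e_s\ge\sum_{a:\,k\ge2}\gamma_a$.*

*Proof.* (i) Fix the active set and choose $s$ uniformly from it. Choosing $s$ and then a tuple containing it is the same as choosing a uniform tuple and then a uniform member of it. The decoder's output depends only on the tuple and on $a$. Its average accuracy on $s$ at these inputs is therefore at most $1/k$. Sum over $a$, and take an $s$ whose error is at least the average.

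(ii) Among $2N+1$ labels, the decoder selects at most one member of each tied pair. Some label is therefore not selected in at least $N$ of its $2N$ pairs. Take it as $s$, and take $N$ of those opponents as partners.

(iii) Give $s$ the largest index. ∎

**Lemma 10.** *Suppose all active labels have the same feedback $\Phi_y(q^\circ)=\Phi^*>0$. Then $q^\circ$ is the scorer of an equilibrium at every radius. If $r<\infty$ and $L>(N+1)e^r$, the equilibrium is unique.*

*Proof.* Idle labels have zero feedback, so the adversary maximises the active mass. By convexity and symmetry, some maximiser is constant on the active labels. The scorer $q^\circ$ is a best response to it.

For uniqueness, let $(\pi,q)$ be any equilibrium. The support of $\pi$ has at least $Le^{-r}>N+1$ labels. It therefore contains an idle label, whose feedback is zero. But $\Phi(q)\ne0$, because at a shared input one of the sharing labels has score at most $1/2$. So $\pi$ is not supported on the largest entries of $\Phi(q)$, and by Lemma 8 it has Gibbs form.

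Let $y$ and $y'$ be active labels of largest and smallest weight. Then $q_y\ge q^\circ_y$ and $q_{y'}\le q^\circ_{y'}$ everywhere, so $\Phi_y(q)\le\Phi^*\le\Phi_{y'}(q)$. The Gibbs form gives $\pi_y\le\pi_{y'}$. Hence the active weights are equal, $q=q^\circ$, and $\pi$ is the unique maximiser for $\Phi(q^\circ)$. ∎

## D Proof of Theorem 1

**(a)** Let $(\pi,q)$ be an equilibrium, and draw $x$ from $\sum_y\pi_yP_y$. The Bayes error under $\pi$ is $\mathbb E[1-\max_yq_y(x)]$. It is at most $\mathrm{OPT}_r$, because $\pi\in\mathcal P_r$. Since $H(p)\le F(1-\max_ip_i)$, Jensen's inequality gives

$$
R_r(\Phi(q))=\langle\pi,\Phi(q)\rangle=\mathbb E\,H(q(x))\le F(\mathrm{OPT}_r).\tag{4}
$$

If argmax does not select $y$, then $q_y\le1/2$. Hence $e_y\le\Phi_y/\phi(1/2)$, and the first bound follows from (4).

For the second, let $\beta_0+\beta_1v$ be any line above $U_{\rm rand}$ on $[0,\infty)$. Its coefficients are nonnegative. By the definition of $U_{\rm rand}$, every positive $a\in\Delta^k$ satisfies

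$$
\sum_{i=1}^k\big(1-\beta_0-\beta_1\phi(a_i)\big)\le1 .
$$

By continuity and monotonicity of $\phi$, this also holds for nonnegative $a$ with sum at most one. Apply it to those coordinates of a score vector $q$ whose summand is positive. We obtain

$$
\sum_y\big(1-\beta_0-\beta_1\phi(q_y)\big)_+\le1.\tag{5}
$$

Use these terms as prediction probabilities, and give any remainder to the top label. Then $e_y\le\beta_0+\beta_1\Phi_y$ for all $y$. By (4), the robust error is at most $\beta_0+\beta_1F(\mathrm{OPT}_r)$. Choosing a supporting line at $F(\varepsilon)>0$ proves (a).

**(b)** Fix a small $\zeta>0$. Choose a law of background vectors with

$$
\mathbb E[1-p_1]\le\varepsilon,\qquad \bar H:=\mathbb E\,H(p)\ge(1-\zeta)F(\varepsilon).
$$

For a general decoder, choose a law of target vectors with

$$
\bar\phi:=\mathbb E\Big[\frac1k\sum_i\phi(a_i)\Big]\le F(\varepsilon),\qquad \mathbb E[1-1/k]\ge(1-\zeta)\,U_{\rm rand}(F(\varepsilon)).
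$$

For a deterministic decoder, use instead the single target $(1/2,1/2)$ with weight $U_{\rm det}(F(\varepsilon))$, and put $\bar\phi=U_{\rm det}(F(\varepsilon))\,\phi(1/2)$. In both cases $0<\bar\phi\le F(\varepsilon)$.

Multiply the target weights by $\gamma=(1-\zeta)^2$ and the background weights by $\gamma'$, and build the instance of Appendix C. The special label has feedback $\gamma\bar\phi$. Each partner has feedback $\gamma'\bar H+N^{-1}\int\phi\,d\nu$. These agree when

$$
\gamma'=\frac{\gamma\bar\phi-N^{-1}\int\phi\,d\nu}{\bar H},
$$

which lies in $(0,1-\zeta]$ for large $N$. Lemma 10 then gives an equilibrium.

By (2), $e^*\le(1-\zeta)\varepsilon+O(1/N)\le\varepsilon$ for large $N$. By Lemma 9, $e_s\ge(1-\zeta)^3\,U(F(\varepsilon))$, where $U$ is the relevant one of the two functions. Now apply (3) with $r=\infty$ and let $\zeta\to0$.

**(c)** For the upper bounds, use $F(\varepsilon)\le A\varepsilon$ in (4), and take the line $v/K$ in (5). The resulting decoder does not depend on $\varepsilon$.

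For the lower bounds, take the instances from (b) and let $L\to\infty$ in (3). The ratio is at least $(1-\zeta)^3\,U(F(\varepsilon))/\varepsilon$.

We have $H(p)\le\phi(p_1)+\phi(0)(1-p_1)$. Together with continuity of $\phi$ at $1$ and Markov's inequality, this gives $F(\varepsilon)\to0$ as $\varepsilon\to0$. Letting $\zeta\to0$ and then $\varepsilon\to0$ yields the product of the initial slopes, namely $A/\phi(1/2)$ or $A/K$. Uniqueness follows from Lemma 10. ∎

## E Proof of Theorem 2

Let $\psi(t)=t(c+\log t)_+$, which is convex and nondecreasing. If $p_1$ is a largest entry of $p$, then

$$
H(p)\le p_1\phi_c(p_1)+c(1-p_1)=c-\psi(p_1).
$$

Equality holds when all other entries are at most $e^{-c}$. Jensen's inequality therefore gives $F(\varepsilon)=c-\psi(1-\varepsilon)$, which is the stated formula. Its slope at zero is $A=1+c$. Also $\phi_c(1/2)=\min\{c,\log2\}$.

Next, suppose $a\in\Delta^k$ has $j\ge1$ entries above $e^{-c}$. Convexity of $-\log$ gives

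$$
\frac1k\sum_i\phi_c(a_i)\ge\frac jk\log j+\Big(1-\frac jk\Big)c,
\qquad\text{while}\qquad
1-\frac1k=\frac jk\Big(1-\frac1j\Big)+\Big(1-\frac jk\Big).
$$

So the point contributed by $a$ is dominated by a mixture of $(\log j,1-1/j)$ and $(c,1)$. If $j=0$, it is dominated by $(c,1)$.

Conversely, uniform vectors of length $j$ show that $U_{\rm rand}(\log j)\ge1-1/j$. Letting $j\to\infty$ shows that $U_{\rm rand}(c)=1$. This identifies $U_{\rm rand}$.

We have $j\log j\ge(j-1)\log4$ for all integers $j\ge1$, with equality at $j=2$. Hence $K=\min\{c,\log4\}$, and Theorem 1(c) gives both ratios.

Finally, every line in (5) satisfies $\beta_0+\beta_1c\ge1$. If $\beta_1=0$, the error bound is trivial. Otherwise the terms of (5) equal $(1-\beta_0+\beta_1\log q_y)_+$. Their sum is at most one, so sparsemax at temperature $1/\beta_1$ has $\theta\ge1-\beta_0$ and dominates each term. ∎

## F Proof of Proposition 3

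Fix $t<1/2$ close to $1/2$, and small $\delta,\xi,\gamma'>0$. Labels $1,2,3$ share four inputs, with the masses below, where $b=\xi\gamma(1-t)/(2t)$. All remaining mass, and all other labels, lie on private inputs.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $P_1$ | $\gamma'(1-\delta)$ | $\gamma'\delta$ | $b$ | $0$ |
| $P_2$ | $\gamma'\delta$ | $\gamma'(1-\delta)$ | $0$ | $b$ |
| $P_3$ | $0$ | $0$ | $\gamma/2$ | $\gamma/2$ |

For finite $r$, take $\pi\propto(W,W,\xi W,1,\dots,1)$, with $W\ge1$ chosen so that $\mathrm{KL}(\pi,u)=r$. For bounded $W$, the divergence tends to zero as $L\to\infty$. For fixed $L$, its limit as $W\to\infty$ is at least $\log(L/3)$. So such a $W$ exists for large $L$, and it tends to infinity. Put $\theta=\log(\xi W)/\log W$, which tends to one.

For $r=\infty$, take $L=3$, $\pi\propto(1,1,\xi)$ and $\theta=1$.

Under $\pi$, label $3$ has posterior $t$ at $x_3$ and $x_4$. Thus

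$$
\Phi_3=\gamma\phi_c(t),\qquad \Phi_1=\Phi_2=\gamma'H(1-\delta,\delta)+b\,\phi_c(1-t).
$$

Choose $\gamma$ to solve the linear equation $\Phi_3=\theta\Phi_1$. This gives

$$
\gamma=\frac{\theta\gamma'H(1-\delta,\delta)}{\phi_c(t)-O(\xi)},
$$

and all masses are valid when $\xi$ and $\gamma'$ are small.

For finite $r$, the unnormalised log-weights are now a positive multiple of $\Phi$, so Lemma 8 gives an equilibrium. For $r=\infty$, the three feedbacks are equal, so we again have an equilibrium.

At this equilibrium, argmax has $e_3=\gamma$. For small $\xi$ we have $b<\gamma/2$. Then $h_{\rm ERM}$ has errors $e_1=e_2=\gamma'\delta+b$ and no others. The ratio of the two robust errors is therefore at least

$$
\frac{w_1\gamma}{w_2(\gamma'\delta+b)} .
$$

Let $L\to\infty$ if $r$ is finite, and then let $\xi\to0$. The limit is $H(1-\delta,\delta)/(\delta\,\phi_c(t))$. This tends to $(1+c)/\min\{c,\log2\}$ as $\delta\to0$ and $t\to1/2$. ∎

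## G Proof of Theorem 4

**(a)** Choose $k$ and weights $\omega_k,\omega_{k+1}\ge0$, summing to one, with $\sum_j\omega_j/j=1-\varepsilon$. Then $G(\varepsilon)=1-\sum_j\omega_j/j^2$. Let $M$ be a large multiple of $k(k+1)$, and let $\delta>0$ be small.

For $j\in\{k,k+1\}$, use the background vector $(1/j,1/M,\dots,1/M)$ with mass $(1-\delta)\omega_j$. Put

$$
\mu_k=\frac{\omega_k}{k},\qquad\mu_{k+1}=\frac{\omega_{k+1}}{k+1},\qquad\mu_M=\varepsilon .
$$

These sum to one. For each $j\in\{k,k+1,M\}$, the background gives every partner mass $(1-\delta)\mu_j$ at score $1/j$.

For the same three values of $j$, use the uniform vector of length $j$ as a target, with mass

$$
\gamma_j=\frac{(1-\delta)\mu_j}{1-(j-1)/N}.
$$

These masses sum to less than one for large $N$. Each partner now has mass $(1-\delta)\mu_j+\gamma_j(j-1)/N=\gamma_j$ at score $1/j$, exactly as $s$ does. So under $q^\circ$, **all active labels have the same loss distribution.**

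A symmetric rule starts with equal weights, so its first scorer is $q^\circ$. If the history is invariant under permutations of the active labels, then so are the next weights, and the next scorer is again $q^\circ$. By induction every iterate is $q^\circ$. By Lemma 10, $q^\circ$ is also an equilibrium scorer for every admissible $\phi$.

By (2), $e^*\le\varepsilon$ for large $N$. For any decoder, Lemma 9(i) gives

$$
e_s\ge(1-\delta)\sum_j\mu_j\Big(1-\frac1j\Big)\ge(1-\delta)\Big(G(\varepsilon)-\frac1M\Big).
$$

For argmax, Lemma 9(iii) gives $e_s\ge(1-\delta)\sum_{j\ge2}\mu_j$. This sum is one if $k\ge2$. If $k=1$, then $\mu_1=1-2\varepsilon$ and the sum is $2\varepsilon$. Taking $\delta$ small and $M$ large proves (a).

**(b)** For $\phi(t)=\min\{b,(1-t)/t\}$, the largest entry of $p$ contributes at most $1-p_1$ to $H(p)$. The others contribute at most $b(1-p_1)$. By (4),

$$
R_r(\Phi)\le(1+b)\,\mathrm{OPT}_r .
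$$

For $b=1$ we have $\phi(1/2)=1$, which proves the argmax bound.

Now let $b=2k$. If $j$ of the terms on the right of (1) are positive, their values of $1/q_y$ sum to at least $j^2$. The terms therefore sum to at most $j(2k+1-j)/(k(k+1))$. This is at most one because $j$ is an integer, so the decoder exists.

The right side of (1) equals $(2k-\phi(q_y))/(k(k+1))$. Consequently

$$
R_r(e)\le1-\frac{2k-(2k+1)\,\mathrm{OPT}_r}{k(k+1)}.\tag{6}
$$

As a function of $\mathrm{OPT}_r$, the right side is increasing and affine. It agrees with $G$ at $1-1/k$ and at $1-1/(k+1)$. It is therefore at most $G(\varepsilon)$.

**(c)** Take $\varepsilon\le1/2$ in (a), and let $L\to\infty$ in (3). Idle labels do not affect the symmetry argument. This gives the lower bounds $2$ and $3/2$. The upper bounds are the argmax bound in (b), and (6) with $k=1$, which holds for every value of $\mathrm{OPT}_r$. ∎

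## H Proofs of Propositions 5–7

**Proposition 5.** Write $\pi\propto e^z$. The update is $z\mapsto T(z)$, where

$$
T_y(z)=\mathbb E_y\min\Big\{\frac{z_y}{1+\alpha}+\eta c,\ \ \Big(\frac1{1+\alpha}-\eta\Big)z_y+\eta\log\sum_je^{z_j}\frac{f_j(x)}{f_y(x)}\Big\}.
$$

Both expressions are nondecreasing in every coordinate of $z$. Adding $t$ to every coordinate adds $t/(1+\alpha)$ to each expression. Hence $T$ contracts the supremum norm by the factor $1/(1+\alpha)$. This is Blackwell's (1965) criterion, and the monotonicity is analogous to the gross-substitutes condition of Arrow et al. (1959).

The unique fixed point satisfies $z=\eta(1+\alpha)\Phi(q^\pi)/\alpha$. So $\pi$ has Gibbs form, and the identity in Lemma 8(i) makes it a best response at its own radius. ∎

**Proposition 6.** Draw $y\sim\pi$ and $x\sim P_y$. We have

$$
\phi_c(q_y)\le\phi_c(q^\pi_y)+\big(\log(q_y^\pi/q_y)\big)_+ .
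$$

The excess cross-entropy is $\mathbb E\,\mathrm{KL}(q^\pi(x),q(x))\le\kappa$. Using $\log t\le t-1$, and then the inequalities of Pinsker and Jensen,

$$
\mathbb E\Big(\log\frac{q_y^\pi}{q_y}\Big)_+\le\kappa+\mathbb E\Big(\log\frac{q_y}{q_y^\pi}\Big)_+\le\kappa+\mathbb E\sum_j(q_j-q_j^\pi)_+\le\kappa+\sqrt{\kappa/2}.
$$

As in (4), $\mathbb E\,\phi_c(q_y^\pi)\le(1+c)\,\mathrm{OPT}_r$. So the stated numerator bounds $R_r(\Phi(q))$. The bounds on $e_y$ in terms of $\Phi_y$ from Appendices D and E hold for any scorer, which completes the proof. ∎

**Proposition 7.** For nonnegative losses $\ell_i$,

$$
\frac1n\sum_i\min\{c,\ell_i\}\le\min\Big\{c,\frac1n\sum_i\ell_i\Big\}\le\frac1n\sum_i\min\{nc,\ell_i\}.
$$

The left inequality gives $e_y\le\Psi_y/\log2$ for argmax, and $e_y\le\Psi_y/\log4$ for sparsemax at temperature $\log4$. At an equilibrium, the right inequality gives $R_r(\Psi)=\langle\pi,\Psi\rangle\le(1+nc)\,\mathrm{OPT}_r$. This proves the upper bounds.

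For the lower bounds, take an instance from Appendix D for $\phi_{nc}$. Replace its multipliers $(\gamma,\gamma')$ by $(\sigma\gamma,\sigma\theta\gamma')$, with $\theta\in[1/2,2]$ and $\sigma\to0$.

Private inputs have zero loss. Two or more of the $n$ examples are non-private with probability $O(\sigma^2)$. Hence $\Psi_y(q^\circ)/\sigma$ converges, uniformly in $\theta$, to the $\phi_{nc}$-feedback computed with multipliers $(\gamma,\theta\gamma')$.

In this limit, a partner's feedback minus that of $s$ is strictly increasing in $\theta$ and vanishes at $\theta=1$. By the intermediate value theorem, some $\theta_\sigma\to1$ makes $\Psi$ exactly equal on all active labels. The first paragraph of the proof of Lemma 10 then gives an equilibrium.

The lower bound on $e_s$ and the comparator's error $e^*$ are both multiplied by $\sigma(1+o(1))$. So the lower bounds of Theorem 2 carry over with threshold $nc$. Since $nc\ge\log4$, they match the upper bounds. ∎
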